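# Tine: Dropout-Resilient Differential Privacy without a Quorum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed differential privacy (DP) lets an untrusted server learn a noisy sum of client updates. Dordis keeps the noise at its planned level when clients drop out. With $n$ clients, $t$ required survivors and $c$ colluders, however, its privacy theorem needs the quorum condition $2t>n+c$, and it inflates the target variance $\sigma^2$ by $t/(t-c)$.

We present Tine, a protocol that is private against a malicious server for **every** $t>c$. Let $k=\lfloor (n-c)/(t-c)\rfloor$, so that the quorum condition reads $k=1$. In $2R+1$ rounds, the loss of the quorum multiplies the variance by at most $(1+\varepsilon)\min\{k^{1/R},\,1+(k-1)/R^2\}$. Survivors have weight one in the aggregate, and clients that leave midway have public weights in $[0,1]$. A constant number of further rounds brings the collusion factor arbitrarily close to one. Lower bounds show that the rate $k^{1/R}$ is optimal, as is the excess $1/R^2$ for fixed $k\ge2$. If all weights must be zero or one, the optimal factor for $k=2$ is $4/3$.

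## 1 Introduction

In federated learning (FL), distributed DP has clients contribute noise along with their updates, while secure aggregation [2] hides everything except the total. A client that drops out takes its noise with it. Dordis [1] repairs this with XNoise, which adds surplus noise and later removes what is not needed. Its main security result [1, Theorem 2] says that a malicious server cannot obtain an aggregate with variance below $\sigma^2$.

That result has two limitations. First, it assumes $2t>n+c$, so it cannot tolerate the loss of half the clients, even without collusion. The maliciously secure successors of SecAgg that we know impose similar conditions (§6). Second, collusion multiplies the variance by $t/(t-c)$.

In this paper, we present Tine, which addresses both limitations. Without a quorum, the server can split the clients into groups and finish the protocol with each. Tine arranges the weights and the noise so that all the resulting aggregates together reveal no more about a client than one Gaussian release (§3). We then show that its tradeoff between rounds and noise is optimal (§4).

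The table lists the variance in units of $\sigma^2$. Here $s\ge t$ is the number of clients that upload an update. Tine's entries omit a factor $1+\varepsilon$, which is negligibly close to one when $k=1$.

| Protocol | Condition | Rounds | Variance |
|---|---|---|---|
| Dordis [1] | $k=1$ | 6 stages | $\frac t{t-c}$ |
| Tine, plain sum | $k=1$ | 3 | $\frac s{s-c}$ |
| Tine, plain sum | $k=2$ | 3 | $\frac43\cdot\frac s{s-c}$ |
| Tine | $t>c$ | $2R+1$ | $\min\{k^{1/R},1+\frac{k-1}{R^2}\}\cdot\frac s{s-c}$ |
| Tine, committees of size $g$ | $t>c$ | $2R+O(1)$ | $\min\{k^{1/R},1+\frac{k-1}{R^2}\}\cdot\frac1{1-(c/t)^g}$ |

## 2 Background and Motivation

### 2.1 Scenario

**Aggregation.** Client $u\in[n]$ holds a bounded, quantized update $x_u\in\mathbb Z^d$. In a *round*, the server sends a message to each client and collects replies. Let $U_j$ be the set of clients whose $j$-th reply arrives, with $U_0=[n]$. A *dropout pattern* for $L$ rounds is a chain $U_1\supseteq\dots\supseteq U_L$ with $|U_L|\ge t$. Throughout, $0\le c<t\le n$ and
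$$h=t-c,\qquad k=\lfloor (n-c)/h\rfloor .$$

**Definition 1 (Noise level).** A protocol has noise level $V$ if each dropout pattern determines weights $w_u\in[0,1]$, equal to $1$ on $U_L$ and $0$ outside $U_1$, with the following property. When all parties follow the protocol, the output has mean $\sum_u w_ux_u$ and variance at most $V$ per coordinate. The protocol is *plain* if all weights are $0$ or $1$.

**Threat Model.** A probabilistic polynomial-time (PPT) adversary controls the server and a fixed set $C$ of at most $c$ clients, and may deviate arbitrarily. As in [1], we use a random oracle, signatures, authenticated encryption and Diffie–Hellman keys. A public-key infrastructure distributes the keys, so each pair of clients shares an encryption key.

The security parameter is $\eta$. The quantities $n,d,R,1/\varepsilon$, the input bound and $\sigma\ge1$ are at most polynomial in $\eta$.

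### 2.2 Differential Privacy

We state the privacy goal for the adversary's entire view.

**Definition 2 ($\sigma$-privacy).** A protocol is $\sigma$-private if the following holds for every adversary, honest client $u$, and choice of the other honest inputs. There is a simulator SIM such that, for every $x_u$, the adversary's view is computationally indistinguishable from $\mathrm{SIM}(x_u+\mathcal N(0,\sigma^2I))$.

Every DP guarantee of the central Gaussian mechanism therefore carries over against efficient observers. The definition also rules out insufficiently perturbed aggregates, the goal of [1]. By the argument of Lemma 5, an efficient unbiased estimate of a sum containing an honest update has variance at least $\tilde\sigma^2-o(1)$, where
$$\tilde\sigma^2=1/(e^{1/\sigma^2}-1)\ge\sigma^2-\tfrac12 .$$
The ratio $\tilde\sigma/\sigma$ tends to one as the quantization becomes finer.

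### 2.3 Privacy Issue Caused by Forking

When $k\ge2$, the server can form two disjoint groups of $h$ honest clients. With the colluders, each group reaches the threshold $t$. In SecAgg, the server tells one group that $u$ survived and the other that $u$ dropped. It then recovers both of $u$'s masks; see [5] for such attacks.

**Naive Solutions and Limitations.** Forcing each group to release only a sum is insufficient, since two sums can differ in one client. Giving each of the $k$ possible sums independent noise is safe, but multiplies the variance by $k$.

## 3 Fork-Resilient Noise Enforcement

### 3.1 Technical Intuition

Clients repeatedly sign the list of survivor sets they have seen, so groups with different views never merge again. A fork then appears in each branch as a loss of clients. We let a client's weight grow over the rounds, and pair each increment with noise determined by the list so far. Branches share the noise from before their split, and a split leaves only one increment in dispute.

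We first design these weights for ideal noise (§3.2). We then produce that noise from client contributions (§3.3).

### 3.2 Weighting with Noise Decomposition

A *history* is a chain $\ell=(U_1,\dots,U_{2R})$ of nested sets of size at least $t$. Its prefix of length $j$ is $\ell_j$. A *label* is a nonempty prefix, possibly with an extra tag.

A *schedule* specifies weights $w_u(\ell)$, coefficients $\alpha_\lambda(\ell)$, and a variance $v_\lambda$ for each label $\lambda$. Its ideal output is
$$Y_\ell=\sum_u w_u(\ell)x_u+\sigma\sum_\lambda\alpha_\lambda(\ell)N_\lambda,\qquad N_\lambda\sim\mathcal N(0,v_\lambda I)\text{ independent}.$$
Its *inflation* is $\Gamma=\max_\ell\sum_\lambda\alpha_\lambda(\ell)^2v_\lambda$. We use three schedules, in which unmentioned coefficients are zero.

**Geometric Schedule.** Put $\kappa_j=\lfloor(|U_{2j}|-c)/h\rfloor$, so $\kappa_0=k$. For $j\in[R]$, let
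$$r_j=\frac{\kappa_j}{\kappa_{j-1}},\qquad a_j=\frac{r_j}{r_1+\dots+r_R},\qquad w_u=\sum_j a_j\mathbf 1[u\in U_{2j-1}].$$
For $\kappa_j\le i\le k$, the label $(\ell_{2j-1},i)$ has coefficient $a_j$ and variance $R\kappa_{j-1}\theta_i$. Here $\theta_i=\frac1i-\frac1{i+1}$ for $i<k$, and $\theta_k=\frac1k$. This telescoping decomposition is taken from XNoise.

**Quadratic Schedule.** Put $J=2R$ and $\Gamma_0=1+(k-1)/R^2$. For $j\in[J]$, let
$$a_j=\frac{2(J-j)+1}{J^2},\qquad w_u=\sum_j a_j\mathbf 1[u\in U_j].$$
The label $\ell_j$ has coefficient $a_j$ and variance $\Gamma_0/a_j$.

**Plain Schedule ($k=2$, $R=1$).** Let $w_u=\mathbf 1[u\in U_2]$. The labels $\ell_1$ and $\ell_2$ each have coefficient $1$ and variance $2/3$.

In every schedule, a history uses at most $2Rk$ labels. Its weights and coefficients have a common denominator $D_\ell\le D:=4R^2k^R$.

### 3.3 Security Consolidation

**Noise from a Pool.** Set
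$$\rho=\frac1{\lceil96Rk^3/\varepsilon\rceil},\qquad M=\Big\lceil\frac{3\eta}{\varepsilon\rho^2h}\Big\rceil,\qquad S=4^\eta D,\qquad\Lambda=2^\eta S.$$
Client $u$ owns the *items* $i\in\{u\}\times[M]$. For each, it samples a vector $z_i$ by rounding $\mathcal N(0,S^2I)$ to $\mathbb Z^d$. We use a symmetric sampler with coordinates bounded by $\eta S$ and negligible statistical error.

On input $\lambda$, the oracle returns independent values $\xi_{\lambda,i}\in\{-1,0,1\}$ for all items, each sign having probability $\rho/2$. We reset $\xi_{\lambda,i}$ to zero for owners outside the set $U_1$ named in $\lambda$. The label *selects* $i$ if $\xi_{\lambda,i}\ne0$. With $s=|U_1|$, define
$$m_\lambda=(1-\varepsilon/4)\rho M(s-c),\qquad\beta_\lambda=\big\lceil2^\eta\sigma\sqrt{v_\lambda/m_\lambda}\,\big\rceil .$$

Each history also has a *smoothing label* $(\ell,\star)$, which hides low-order bits. The integer vector to be released is
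$$y_\ell=D_\ell\Lambda\sum_uw_u(\ell)x_u+\sum_iA_{\ell,i}z_i,\qquad A_{\ell,i}=D_\ell\sum_\lambda\alpha_\lambda(\ell)\beta_\lambda\xi_{\lambda,i}+\xi_{(\ell,\star),i}.\tag1$$
We compute modulo a prime $q>2^\eta$ of $O(\eta+R\log k)$ bits, large enough to prevent wraparound.

**Definition 3 (Tine).** All signatures, ciphertexts and oracle calls are bound to the session. Different uses of the oracle $H$ are domain-separated.

- **Round 1.** Client $u$ cuts $x_u$ and its noise vectors into blocks of $h$ coordinates. For each block, it picks a random polynomial of degree below $t$ whose values at $-1,\dots,-h$ form the block. It also picks a uniform polynomial $P_u(X,Y)$ of degree below $n$ in $X$ and below $t$ in $Y$. For each client $v$, it encrypts $P_u(X,v)$ and the values of the block polynomials at $v$.
- **Rounds $j=1,\dots,2R$.** Each client signs $(j,\ell_{j-1})$. The server's next message contains $U_j$ and its members' signatures, together with their ciphertexts if $j=1$. A client $v$ aborts unless these are valid, $v\in U_j\subseteq U_{j-1}$, and $|U_j|\ge t$.
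- **Round $2R+1$.** Client $v$ computes $e=H(\ell)\in\mathbb F_q$ and, by linearity, its share of $y_\ell$. It sends this share under the pad $H(v,P_v(e,0))$. It also sends $P_u(e,v)$ for all $u\in U_{2R}$.
- **Output.** From $t$ replies, the server interpolates the pad keys and then $y_\ell$. It outputs $y_\ell/(D_\ell\Lambda)$.

For $k=1$, we use the geometric schedule with $R=1$, which has one label besides the smoothing label. We then take $M=2$ and $m_\lambda=s-c$. The two labels select, respectively, the first and second items of all members of $U_1$.

**Theorem 1 (Correctness).** *Let $0\le c<t\le n$, $R\ge1$ and $\varepsilon\in(0,1)$, and let $\eta$ be large. Tine runs in polynomial time. With the better of the first two schedules, it meets Definition 1 on every dropout pattern with variance at most*
$$(1+\varepsilon)\,\Gamma\,\frac s{s-c}\,\sigma^2,\qquad\Gamma\le\min\Big\{k^{1/R},\ 1+\frac{k-1}{R^2}\Big\},\quad s=|U_1|.$$
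*In three rounds, it computes a plain sum with $\Gamma=4/3$ if $k=2$, and with $\Gamma=1$ and negligible $\varepsilon$ if $k=1$.*

The proof is in Appendix A.

### 3.4 Security Analysis

**Theorem 2 (Privacy against Malicious Adversaries, without a Quorum).** *For all $0\le c<t\le n$, Tine is $\sigma$-private with each of its schedules.*

**Handling Collusion.** The factor $s/(s-c)$ pays for the items known to colluders. It shrinks if small committees sample the items jointly, an idea that goes back to Dwork et al. [9].

**Corollary 1.** *Assume decisional Diffie–Hellman (DDH) and a common reference string, and fix $g\ge2$. Theorems 1 and 2 hold with $s/(s-c)$ replaced by $1/(1-(c/t)^g)$. This takes an absolute constant number of extra rounds and multiplies the cost by $n^{O(g)}$.*

Both results are proved in Appendix B.

## 4 Optimal Tradeoff between Rounds and Noise

The next theorem applies to any efficient protocol in the model of §2, with any cryptography and any input-independent trusted setup. All parameters other than $\eta$ are fixed.

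**Theorem 3 (Lower Bounds).** *Let $k\ge2$, and suppose that a $\sigma$-private $L$-round protocol has noise level $V$.*

1. *$V\ge(1+\frac1{4L^2})\tilde\sigma^2$.*
2. *If the protocol is plain, then $V\ge\frac43\tilde\sigma^2$.*
3. *If $L\le2R+1$ and $h\ge k^2$, then $V\ge k^{1/R}\tilde\sigma^2/384$.*

The proof is in Appendix C. Together with §3, it has three consequences.

- If $c\le t/2$ and $h\ge k^2$, the optimal variance in $2R+1$ rounds is $\Theta(k^{1/R})\sigma^2$. Constant inflation thus takes $\Theta(\log k)$ rounds.
- Fix $k\ge2$, keep $c/t$ bounded away from one, and let $\sigma^2\ge1/\varepsilon$. Under the assumptions of Corollary 1, variance $(1+\varepsilon)\sigma^2$ takes $\Theta(\varepsilon^{-1/2})$ rounds.
- Under the same assumptions, the best inflation for plain sums at $k=2$ tends to $4/3$ as the quantization becomes finer. Fractional weights are necessary to do better, however many rounds are used.

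## 5 Discussion

**Cost.** A client uploads $O((M+1)n\lceil d/h\rceil+n^2)$ field elements and $2R$ signatures. For fixed $k,R,\varepsilon$, we have $M=1$ once $h$ exceeds a constant multiple of $\eta$. If also $c\le t/2$, the upload is $O(d+n^2)$ field elements. The constants are large, and the noise is not compressed into seeds as it is in XNoise. We have not implemented Tine and make no claim about its speed.

**Scope.** Privacy holds under arbitrary deviations. As in [1], correctness assumes that parties follow the protocol until they drop out. The exact dependence of the excess variance on $k$, when $R$ is much larger than $\log k$, remains open.

## 6 Related Work

The closest work is Dordis [1], whose threat model and noise decomposition we use. SecAgg [2], SecAgg+ [3] and Flamingo [4] restrict dropout and corruption so that a malicious server cannot exploit conflicting survivor sets.

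Chan, Shi and Song [6] and CorDP-DME [7] tolerate heavy dropout without a recovery phase, but their error grows with the number of dropouts. IncA [8] injects inputs incrementally and gives departing clients fractional weights. It considers passive adversaries and proves central-level accuracy when nobody drops out permanently. We know of no earlier protocol that approaches the central variance against a malicious server when $2t\le n+c$.

Our building blocks are established: packed secret sharing [10], fork consistency [11], polynomial key distribution [12], and sparse random subsets for bounded reuse [13]. Pasquini et al. [14] bind aggregation to a consistent view. Gradually increasing commitment appears in randomized coordinated attack [15], and Theorem 3(1–2) uses a chain of executions of the kind familiar from that literature.

Lemma 1 is a sensitivity condition in the style of the matrix mechanism [16]. Lebeda [17] also combines common and independent noise. The last step of Theorem 2 is a form of fully adaptive Gaussian composition [18, 19]. Our contributions are the schedules, their realization under forks, and the lower bounds.

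## 7 Conclusion

Distributed DP against a malicious server does not need a quorum. Tine works whenever the survivors outnumber the colluders. Its variance approaches that of a trusted curator as rounds and committee sizes grow, and its dependence on the rounds is optimal in the regimes of §4.

## A Proofs for Noise Enforcement Results

**Proof for Theorem 1.** For the geometric schedule, $\sum_{i=\kappa}^k\theta_i=1/\kappa$ and $\prod_jr_j=\kappa_R/k\ge1/k$. The AM–GM inequality gives
$$\sum_\lambda\alpha_\lambda^2v_\lambda=\sum_j\frac{Ra_j^2}{r_j}=\frac R{\sum_jr_j}\le k^{1/R}.$$
The quadratic schedule has inflation $\sum_ja_j\Gamma_0=\Gamma_0$, and the plain schedule has inflation $4/3$. In all three, the weights lie in $[0,1]$, equal one on $U_{2R}$, and vanish outside $U_1$.

Any $t$ final replies determine their senders' pad keys, and hence $y_\ell$. The $z_i$ are independent and centered, so the mean is correct. The signs of distinct labels are also independent and centered. Up to a factor negligibly close to one, the variance is therefore at most
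$$\frac{\rho Ms}{4^\eta}\Big(\sum_\lambda\alpha_\lambda^2\beta_\lambda^2+D_\ell^{-2}\Big)\le\frac{\Gamma\sigma^2}{1-\varepsilon/4}\cdot\frac s{s-c}+\mathrm{negl}(\eta).$$
In the variant for $k=1$, each label selects exactly $s$ items and the factor $1-\varepsilon/4$ is absent. ∎

Call a set $\mathcal F$ of at most $k$ histories a *fork family* if it satisfies:

**(F)** If an honest client belongs to $U_j$ in two histories of $\mathcal F$, they have the same prefix of length $j-1$.

The next lemma shows that a change in one input can be absorbed by a small change in the noise, simultaneously in all branches.

**Lemma 1.** *For each schedule, fork family $\mathcal F$ and honest client $u$, there are reals $\varphi_\lambda$ such that*
$$\sum_\lambda\alpha_\lambda(\ell)\varphi_\lambda=w_u(\ell)\quad(\ell\in\mathcal F),\qquad\sum_\lambda\varphi_\lambda^2/v_\lambda\le1 .$$

*Proof.* We call the last sum the cost. Unassigned values are zero.

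*Geometric schedule.* Fix $j$. Consider the prefixes $\nu$ of length $2j-1$ in $\mathcal F$ whose last set contains $u$. Let $\kappa_\nu$ be the largest $\kappa_j$ among histories of $\mathcal F$ extending $\nu$. Set $\varphi_{(\nu,i)}=\kappa_\nu\theta_i$ for $i\ge\kappa_\nu$. Every history extending $\nu$ has $\sum_{i\ge\kappa_j}\varphi_{(\nu,i)}=1$. Multiplying by $a_j$ and summing over $j$ gives the required equations.

By (F), the prefixes $\nu$ for a given $j$ share their first $2j-2$ sets, and hence $\kappa_{j-1}$. Each costs $\kappa_\nu/(R\kappa_{j-1})$.

Suppose that there are $r\ge1$ of them. For each, choose a set $U_{2j}^\nu$ attaining $\kappa_\nu$. By (F), the honest parts of these sets are disjoint subsets of $U_{2j-2}$. With $c'=|C\cap U_{2j-2}|\le c$, we get
$$\sum_\nu(|U^\nu_{2j}|-c)\le|U_{2j-2}|-c'-r(c-c')\le|U_{2j-2}|-c .$$
Thus $\sum_\nu\kappa_\nu\le\kappa_{j-1}$, and each $j$ costs at most $1/R$.

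*Quadratic schedule.* Put $T_m=\sum_{j\ge m}a_j=(J-m+1)^2/J^2$. Then $a_m^2/T_m\le4/J^2=1/R^2$.

The *level* of a prefix is the last index $m$ in it with $u\in U_m$, or zero if there is none. Choose $\ell^*\in\mathcal F$ of maximum level $m^*$, and call $\ell^*_1,\dots,\ell^*_{m^*}$ the *spine*. For a prefix $\pi$ in $\mathcal F$ of level $m$, set
$$\varphi_\pi=\begin{cases}1&\text{if $\pi$ is on the spine},\\ a_m/T_m&\text{if $m\ge1$ and $\pi_m$ is off the spine},\\0&\text{otherwise.}\end{cases}$$

A history of level zero receives only zeros. For a history $\ell$ of level $m\ge1$, (F) gives $\ell_{m-1}=\ell^*_{m-1}$, so its first $m-1$ prefixes contribute $a_1+\dots+a_{m-1}$. Its remaining prefixes contribute $a_m$ if $\ell_m$ is on the spine, and $T_m\cdot a_m/T_m$ otherwise. The total is $w_u(\ell)$.

The spine costs at most $1/\Gamma_0$. Each of the at most $k-1$ other histories adds at most $a_m^2/(T_m\Gamma_0)\le1/(R^2\Gamma_0)$. The cost is at most one.

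*Plain schedule.* Suppose that two histories share $U_1$. List the common label first. Use $(\frac23,\frac13,\frac13)$ if both give $u$ weight one, and $(\frac13,\frac23,-\frac13)$ if only the first does. Both choices cost one.

Otherwise no label is shared, and by (F) at most one history gives $u$ weight one. Assign $\frac12$ to both of its labels, at cost $3/4$. ∎

## B Proofs for Security Results

Fix the honest client $u$. We may assume $|C|=c$, since the adversary can run additional clients other than $u$ faithfully on their known inputs. A history is *opened* when $h$ honest clients have sent their final message for it. Let $y_\ell^{\rm hon}$ denote (1) restricted to honest inputs and honest items.

**Lemma 2.** *The adversary's view is computationally indistinguishable from the output of an efficient simulator whose only access to honest inputs and items is to request $y_\ell^{\rm hon}$ when $\ell$ is opened. The requested histories form a fork family.*

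*Proof.* We use a hybrid argument starting from the real execution.

**Hyb$_1$.** Abort if an honest signature or a ciphertext between honest clients is forged, or if two histories have the same hash. Replace the ciphertexts between honest clients by encryptions of zero, while their recipients use the true plaintexts. Security of the primitives makes this change indistinguishable.

An honest client signs once per round, which gives (F). It sends one final message, so at most $\lfloor(n-c)/h\rfloor=k$ histories are opened.

**Hyb$_2$.** Sample the honest key polynomials lazily. For honest $v$, write
$$P_v(X,Y)=P_v^0(X,Y)+Q_v(X,Y)\prod_{a\in C}(Y-a),$$
where $P_v^0$ has degree below $c$ in $Y$. The corrupted shares determine $P_v^0$ and are independent of $Q_v$, which is uniform of degrees below $n$ and $h$.

Honest clients use at most $n$ values of $e$. The polynomials $Q_v(e,\cdot)$ at these values are independent and uniform, even under adaptive choice. Hence $P_v(H(\ell),0)$ is uniform given the released key shares until $\ell$ is opened. The distribution is unchanged.

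**Hyb$_3$.** Before $\ell$ is opened, send uniform strings as its padded shares. At its opening, program the oracle so that they decrypt correctly. The view changes only if the adversary queried a pad key earlier. This has probability at most $\mathrm{poly}(\eta)/q$.

**Hyb$_4$.** Give corrupted clients uniform shares of the honest block polynomials. This is their true distribution, since the values at $h+c=t$ distinct points parametrize polynomials of degree below $t$.

At an opened history, an honest client's share has two parts. The part from corrupted dealers is computable from their ciphertexts. For each block, the part from honest dealers lies on a polynomial of degree below $t$. That polynomial is determined by $h$ coordinates of $y_\ell^{\rm hon}$ and its $c$ values at corrupted clients, so the simulator interpolates it.

The distribution is unchanged, and honest inputs and items are no longer used elsewhere. ∎

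A label is *in use* if it occurs in (1) for an opened history. There are at most $3Rk^2$ such labels. An honest item is *private* to a label in use if that label selects it and no other label in use does.

**Lemma 3.** *Except with negligible probability, every label $\lambda$ in use has at least $m_\lambda$ private items.*

*Proof.* The label has $N\ge M(s-c)\ge Mh$ eligible honest items. By the Chernoff bound, it selects fewer than $(1-\varepsilon/8)\rho N$ of them with probability at most $e^{-\varepsilon^2\rho N/128}\le e^{-\eta}$.

For two distinct queries, consider the oracle vectors before restriction to their sets $U_1$. These are independent even for adaptive queries. Except with probability $e^{-\eta}$, their supports share at most
$$2\rho^2M(n-c)\le4k\rho^2N$$
honest items.

Take a union bound over the polynomially many queries and pairs. Overlaps remove at most $12Rk^3\rho^2N\le(\varepsilon/8)\rho N$ items from a label, leaving at least $m_\lambda$. In the variant for $k=1$, the claim holds by construction. ∎

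From now on, the simulator halts before any request that would violate Lemma 3. Up to negligible error, we may write $z_i=\lfloor\zeta_i\rceil$ with independent $\zeta_i\sim\mathcal N(0,S^2I)$.

**Lemma 4.** *Replacing $\sum_iA_{\ell,i}\lfloor\zeta_i\rceil$ by $\lfloor\sum_iA_{\ell,i}\zeta_i\rceil$ in every answer, with sums over honest items, changes the view by negligible statistical distance.*

*Proof.* Fix all randomness except $\zeta$, and fix a complete transcript of requests and answers. For each requested $\ell$, choose an item $i(\ell)$ private to its smoothing label. Its coefficient is $\pm1$ in row $\ell$ and zero in the other requested rows. Define $\zeta'$ by
$$\zeta'_{i(\ell)}=\zeta_{i(\ell)}+A_{\ell,i(\ell)}\sum_{i\ne i(\ell)}A_{\ell,i}(\lfloor\zeta_i\rceil-\zeta_i),$$
leaving all other items unchanged.

This map translates the chosen items by a function of the others, so it is a volume-preserving bijection. Almost everywhere,
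$$\Big\lfloor\sum_iA_{\ell,i}\zeta_i'\Big\rceil=\sum_iA_{\ell,i}\lfloor\zeta_i\rceil.$$
It therefore maps the set producing this transcript before the replacement onto the set producing it afterwards.

We have $\|\zeta'-\zeta\|\le2^\eta D\,\mathrm{poly}(\eta)=2^{-\eta}S\,\mathrm{poly}(\eta)$. On the ball $\|\zeta\|\le\eta S\sqrt{nMd}$, the Gaussian density thus changes by a factor $1\pm\mathrm{negl}(\eta)$, uniformly over transcripts. The ball has overwhelming probability. Summing over transcripts proves the claim. ∎

**Theorem 2 (restated).** *For all $0\le c<t\le n$, Tine is $\sigma$-private with each of its schedules.*

*Proof.* By Lemmas 2–4, it suffices to simulate the unrounded answers. After subtracting known inputs and dividing by $D_\ell\Lambda$, these are
$$w_u(\ell)x_u+\sum_i\bar A_{\ell,i}G_i,\qquad\bar A_{\ell,i}=\frac{A_{\ell,i}}{2^\eta D_\ell},$$
with independent standard Gaussian vectors $G_i$.

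At any time, apply Lemma 1 to the histories requested so far. Let $n_\lambda\ge m_\lambda$ count the private items of a schedule label $\lambda$ in use. On these items set
$$\psi_i=\frac{2^\eta\varphi_\lambda\xi_{\lambda,i}}{\beta_\lambda n_\lambda},$$
and set $\psi_i=0$ elsewhere. Then
$$\langle\bar A_\ell,\psi\rangle=w_u(\ell),\qquad\|\psi\|^2=\sum_\lambda\frac{4^\eta\varphi_\lambda^2}{\beta_\lambda^2n_\lambda}\le\frac1{\sigma^2}.\tag2$$

The rows $\bar A_\ell$ are linearly independent because of the smoothing labels. Orthonormalize them in order of request, obtaining $e_1,e_2,\dots$. Apply the same invertible operations to the answers and the weights. The $j$-th answer becomes
$$\mu_jx_u+\sum_ie_{j,i}G_i,$$
where $\mu_j$ is determined by the first $j$ requests. Given the past, this answer has law $\mathcal N(\mu_jx_u,I)$. By (2), $\mu_j=\langle e_j,\psi\rangle$, so Bessel's inequality gives $\sum_j\mu_j^2\le\sigma^{-2}$ at all times.

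On input $\hat x=x_u+\mathcal N(0,\sigma^2I)$, SIM samples a Brownian bridge $W$ on $[0,\sigma^{-2}]$ from $0$ to $\hat x/\sigma^2$. Unconditionally, $W$ is Brownian motion with drift $x_u$. Put $\tau_j=\sum_{i\le j}\mu_i^2$. SIM gives the transformed answer
$$\big(W(\tau_j)-W(\tau_{j-1})\big)/\mu_j,$$
or a fresh standard Gaussian if $\mu_j=0$. By the strong Markov property, this has the required conditional law. ∎

**Proof for Corollary 1.** We use the following result [20, 21]. Under DDH and with a common reference string, every efficient randomized functionality has a constant-round, universally composable protocol secure against static malicious corruption of any number of parties. The adversary decides which honest parties receive output.

Replace $g$ by $\min\{g,c+1\}$. Items are now pairs $(E,j)$, where $E$ is a set of $g$ clients and $j\in[M]$. Before Tine starts, all committees $E$ securely sample their items in parallel. Each member receives a uniform additive share over $\mathbb F_q$, which it deals in Tine's first round if it received one.

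An item is eligible if $E\subseteq U_1$. A client aborts if it lacks a dealing from some member of an eligible committee. This never happens in a faithful execution.

Call an item honest if $E\not\subseteq C$. Replace the sampling protocols by their functionalities. The corrupted shares of an honest item are then independent of it and known to the simulator. For an eligible item in an opened history, the honest dealers' shares sum to the item minus those known shares. Lemma 2 therefore still holds.

Take
$$\rho=\frac1{\lceil48Rk^2n^g/\varepsilon\rceil},\qquad M=\Big\lceil\frac{3\eta}{\varepsilon\rho^2}\Big\rceil,\qquad m_\lambda=(1-\varepsilon/4)\rho M\Big[\binom sg-\binom cg\Big].$$
A label has $N\ge M[\binom sg-\binom cg]\ge M$ eligible honest items. Except with negligible probability, pairwise overlaps are at most $2\rho^2Mn^g$, so their total is at most $(\varepsilon/8)\rho N$. This gives Lemma 3, and the rest of the privacy proof is unchanged.

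In the variance calculation, $s/(s-c)$ becomes $(1-\binom cg/\binom sg)^{-1}$. This is at most $(1-(c/t)^g)^{-1}$, and equals one when $g=c+1$. ∎

## C Proofs for Lower Bounds

Our adversaries corrupt $c$ clients and *fork* the execution. To fork at round $i$, they copy the states of the server and the corrupted clients, and give each copy a subset of the honest round-$i$ replies. Afterwards, the copies talk to disjoint sets of honest clients.

Corrupted clients reply faithfully in every copy. Each copy is thus distributed as a faithful execution with its own dropout pattern. We consider only the first coordinate. Expectations refer to all-zero inputs unless stated otherwise.

**Lemma 5.** *Let $G$ be a fixed linear combination of the copies' outputs in which an honest client has weight $\gamma$. Then $\mathbb EG^2\ge\tilde\sigma^2\gamma^2-o(1)$.*

*Proof.* Changing that client's input from $0$ to $1$ changes the mean of $G$ by $\gamma$. Clip $G$ to $[-\eta,\eta]$. Since its second moments are bounded, this changes both means by $o(1)$, and it does not increase the second moments.

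By $\sigma$-privacy, the first two clipped moments agree, up to negligible error, with those of a randomized function $f$ of $\mathcal N(0,\sigma^2)$ or $\mathcal N(1,\sigma^2)$, respectively. These Gaussians have $\chi^2$-divergence $e^{1/\sigma^2}-1$. Cauchy–Schwarz gives $(\mathbb E_1f-\mathbb E_0f)^2\le\tilde\sigma^{-2}\,\mathbb E_0f^2$. ∎

We use finitely many attacks and let $\eta\to\infty$, so we omit the $o(1)$ terms.

**Proof for Theorem 3(1–2).** Choose disjoint honest sets $A,B$ of size $h$, with members $u_A,u_B$, and ignore all other honest clients. Let $\mathcal A_i$ be the pattern in which $A$ finishes and $B$ replies exactly $i$ times. Define $\mathcal B_i$ symmetrically.

For even $i$, let $f_i$ be the weight of $u_B$ in $\mathcal A_i$. For odd $i$, let it be the weight of $u_A$ in $\mathcal B_i$. Then $f_0=0$ and $f_L=1$, so $|f_{i+1}-f_i|\ge1/L$ for some $i$.

A fork at round $i+1$ realizes $\mathcal A_i$ together with $\mathcal B_{i+1}$, or $\mathcal B_i$ together with $\mathcal A_{i+1}$. It yields outputs $(Y_A,Y_B)$ in which $u_A$ has weights $(1,f)$ and $u_B$ has weights $(f',1)$, where $\{f,f'\}=\{f_i,f_{i+1}\}$.

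Put $\theta=(f-f')/2$. Apply Lemma 5 to $Y_A+\theta Y_B$ for $u_A$, and to $Y_B-\theta Y_A$ for $u_B$. Adding the results gives
$$2(1+\theta^2)V\ge\tilde\sigma^2\big[(1+\theta f)^2+(1-\theta f')^2\big]\ge2\tilde\sigma^2(1+\theta^2)^2 .$$
This proves part 1.

For a plain protocol, we may assume by symmetry that $f=1$ and $f'=0$. Then $Y_A+Y_B$ gives weight two to $u_A$, and $2Y_B-Y_A$ gives weight two to $u_B$. Hence
$$12\tilde\sigma^2\le\mathbb E\big[2(Y_A+Y_B)^2+(2Y_B-Y_A)^2\big]=\mathbb E\big[3Y_A^2+6Y_B^2\big]\le9V.\qquad∎$$

**Proof for Theorem 3(3).** Append idle rounds so that $L=2R+1$. Let $b$ be the largest even integer at most $(k/2)^{1/R}$. If $b<4$, then $k^{1/R}<8$ and part 1 suffices. Otherwise $b\ge k^{1/R}/3$ and $(R+1)b^2\le k^2\le h$.

*Patterns.* For $0\le j\le R$, put
$$n_{2j}=2hb^{R-j},\qquad n_{2j+1}=hb^{R-j},$$
and let $n_{L+1}=0$. Use $n_0\le kh$ honest clients and ignore the rest. A pattern is *regular* if each $U_i$ contains exactly $n_i$ of them.

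In a uniformly random regular pattern, let $\omega_i$ be the expected weight of a uniformly chosen one of these clients with exactly $i$ accepted replies. Then $\omega_0=0$ and $\omega_L=1$. For $I$ equal to either the odd or the even numbers in $[L]$, we therefore have
$$\delta:=\sum_{i\in I}(\omega_i-\omega_{i-1})\ge\tfrac12 .$$

*The tree.* Fork every copy $b$ ways at each round $i\in I$. If $I$ consists of the even numbers, first accept $n_1$ honest replies in round 1.

A copy about to fork at round $i$ has a set $P$ of $n_{i-1}$ honest clients. If $i<L$, partition $P$ into $b$ parts $P_\beta$ of size $n_{i+1}$. If $i=L$, put $P_\beta=\emptyset$. Child $\beta$ accepts the round-$i$ replies of a set $W_\beta$ with
$$P_\beta\subseteq W_\beta\subseteq P,\qquad|W_\beta|=n_i,$$
and continues with $P_\beta$. Every leaf has a regular pattern. The successive partitions end in $b^R$ *cells*, each of size at least $h$.

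*Targets.* Let $F$ be the least power of two at least $(R+1)b/2$, so $Fb\le h$. Mark $F$ targets in each cell.

At a fork in round $2j-1$ or $2j$, with $j\le R$, the set $P$ contains $Fb^{R-j+1}\le hb^{R-j}$ targets. At a fork in round $L$, it contains $F\le h$. In each case, the count is at most $\min\{n_{i-1}-n_i,\ n_i-n_{i+1}\}$. We may therefore prescribe freely which targets of $P\setminus P_\beta$ belong to $W_\beta$.

Group the children of each fork into ordered pairs. A cell takes part in one fork for each $i\in I$. At each of these forks, choose $b/2-1$ pairs in which neither child continues with the cell.

Assign the chosen pairs to distinct columns of a Hadamard matrix of order $F$, and the cell's targets to its rows. Write $\chi_{u,\pi}=\pm1$ for the entries. If $\chi_{u,\pi}=1$, let only the first child of the pair $\pi$ accept $u$'s reply. Otherwise, let only the second accept it.

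For a node $\nu$, let $Z_\nu$ be the average output of the leaves below it. For each target, define
$$G_u=\sum_{\pi=(\nu,\nu')}\chi_{u,\pi}(Z_\nu-Z_{\nu'}),$$
summing over the pairs chosen for its cell. Finally, relabel the $n_0$ clients by a uniformly random permutation.

*Lower estimate.* For a pair at round $i$, the target has $i$ accepted replies throughout one subtree and $i-1$ throughout the other. Its weight in $G_u$ thus has mean $(b/2-1)\delta$ over the permutation. Lemma 5 and Jensen's inequality give
$$\mathbb EG_u^2\ge\tilde\sigma^2(b-2)^2/16 .$$

*Upper estimate.* By orthogonality of the Hadamard columns, the average of $G_u^2$ over a cell's targets equals $\sum_\pi(Z_\nu-Z_{\nu'})^2$. This is at most $2\sum(Z_\nu-Z_{\mathrm{parent}(\nu)})^2$, summed over all children of the cell's forks.

Forks at the same depth contain equally many cells. Averaging over cells therefore gives
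$$\operatorname{avg}_uG_u^2\le2b\sum_{\text{depths}}\operatorname{avg}_\nu\big(Z_\nu-Z_{\mathrm{parent}(\nu)}\big)^2\le2b\operatorname{avg}_{\text{leaves}}Y^2 .$$
The last step holds because $Z$ is a martingale along a uniformly random path from the root. The right side has expectation at most $2bV$.

Combining the two estimates,
$$V\ge\frac{(b-2)^2}{32b}\,\tilde\sigma^2\ge\frac b{128}\,\tilde\sigma^2\ge\frac{k^{1/R}}{384}\,\tilde\sigma^2.\qquad∎$$
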